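# Distribution-free minimax rates in total variation for Poisson regression over general function classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A count $Y$ has a Poisson distribution given a covariate $X$. Its mean function lies in a known class $\mathcal F$, which need not be bounded, smooth or convex, and the distribution of $X$ is arbitrary. We define two combinatorial dimensions of $\mathcal F$ and an explicit function $r_n$ of them. For every pointwise separable class we construct an estimate of the conditional distribution whose expected integrated total variation error is at most a constant times $(\log n)^9r_n$. The minimax risk is at least a constant times $r_n$, provided that $r_n$ exceeds a constant times $\sqrt{\log n/n}$ or that the functions in $\mathcal F$ agree at some point. A pointwise separable class admits a uniformly consistent estimate if and only if its dimensions are finite. The same bounds govern the error in the conditional level of randomized one-sided intervals for $Y$. The bounds on the minimax risk also hold for binary regression and for Gaussian regression with known variance.

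*Key words and phrases:* Poisson regression, total variation, minimax rate, combinatorial dimension, minimum distance estimate, confidence interval.

## 1 Introduction

Let $X$ take values in a measurable space $\mathcal X$, and suppose that, given $X=x$, the count $Y$ is Poisson distributed with mean $m(x)\ge0$. We observe a sample $\mathcal D_n$ of $n$ independent copies of $(X,Y)$. The aim is to estimate the conditional distribution of $Y$, and to obtain from it intervals which contain $Y$ with a prescribed conditional probability.

Kohler and Krzyżak (2005) chose the integrated total variation distance as the criterion for this problem, because it controls the level of every such interval. For positive Lipschitz continuous $m$ they proved that a local likelihood estimate is strongly consistent in this distance. Their result holds for every distribution of $X$ on the unit cube and needs no known bound on $m$.

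We keep the criterion, the arbitrary design and the absence of a bound, and ask what has to be known about $m$. Given a class $\mathcal F$ of possible regression functions, when does the error tend to zero uniformly over $\mathcal F$ and over all designs? And what is the best rate?

For squared error, Hellinger and Kullback–Leibler loss such questions are answered, under various conditions, by metric entropy. See Le Cam (1973), Birgé (1983) and Yang and Barron (1999), and for unknown designs Rakhlin, Sridharan and Tsybakov (2017) and Bilodeau, Foster and Roy (2023). Baraud and Chen (2024) give design-free Hellinger bounds for regression in exponential families. For total variation, entropy yields upper bounds through minimum distance estimates (Yatracos (1985), Devroye and Lugosi (2001)).

For bounded classes, whether learning from noisy data is possible is governed by the fat-shattering dimension (Kearns and Schapire (1994), Bartlett, Long and Williamson (1996), Alon et al. (1997)). The optimal scales in this theory are studied by Aiyer et al. (2026). Simon (1996) and Jia, Polyanskiy and Rakhlin (2025) obtain lower bounds from more restrictive forms of shattering, related to the one used below.

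These results leave our questions open. Two bounded classes with the same fat-shattering dimension at every scale can have total variation rates $k/n$ and $\sqrt{k/n}$. An unbounded class can have infinite fat-shattering dimension and rate $1/n$ (Remarks 1 and 2). For general classes of distributions, Lechner and Ben-David (2023) show that learnability in total variation has no characterization by a dimension of the usual kind.

We show that in regression there is one, and that it also gives the rate. The relevant quantity is

$$r_n=\max\Big\{\min\Big\{1,\frac Dn\Big\},\ \sup_{\gamma\in\{1,1/2,1/4,\dots\}}\min\Big\{\gamma,\frac{d(\gamma)}{n\gamma}\Big\}\Big\}.\tag{1}$$

Here $d(\gamma)$ is a weighted shattering dimension in which the margin is bounded from above as well as from below. The number $D$ is a version of the dimension of Daniely and Shalev-Shwartz (2014), which characterizes multiclass learning (Brukhim et al. (2022)). Attias et al. (2023) considered another version of it for noiseless regression.

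For pointwise separable classes the minimax risk is at most a constant times $(\log n)^9r_n$. It is at least a constant times $r_n$ if $r_n$ exceeds a constant times $\sqrt{\log n/n}$, or if the functions in $\mathcal F$ agree at one point. All constants are absolute. The proof covers binary and Gaussian regression as well, and to our knowledge the result is new in these models even for bounded classes.

The main new argument is a chaining bound for a minimum distance estimate, in which entropy accumulates from the fine scales to the coarse ones. Two combinatorial lemmas are adapted from earlier work, and their sources are named where they are proved.

Section 2 introduces the dimensions and the estimate. Section 3 states the results, Section 4 explains the idea of the proof, and Section 5 gives the details.

## 2 Definition of the estimate

**The models.** Given $X=x$, let $Y$ have distribution $P_{\theta(x)}$, where $\{P_a:a\in\Theta\}$ is one of the following families.

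| Model | $\Theta$ | $P_a$ | $v(a)$ | $\tau(y)$ |
|---|---|---|---|---|
| Poisson | $[0,\infty)$ | Poisson with mean $a^2+2a$ | $\min\{1,a\}$ | $\sqrt{1+y}-1$ |
| binary | $[0,1]$ | Bernoulli with mean $a$ | $\min\{a,1-a\}$ | $y$ |
| Gaussian | $\mathbb R$ | $N(a,1)$ | $1$ | $y$ |

Thus in the Poisson model we identify $m$ with $\theta=\sqrt{1+m}-1$. In each model $v(a)$ is the distance from $a$ to the boundary of $\Theta$, truncated at one. We put $y_0(a)=1$ in the binary model if $a>1/2$, and $y_0(a)=0$ in all other cases.

We write $\pi_a$ for the density of $P_a$ and $P_af$ for $\int f\,dP_a$. The total variation distance between $P_a$ and $P_b$ is $\rho(a,b)$. By Lemma 1 below it is equivalent to $\delta(a,b)=\min\{1,|a-b|\}$.

Let $\mathcal F$ be a nonempty class of measurable functions $\theta:\mathcal X\to\Theta$. It is *pointwise separable* if it has a countable subclass such that each member of $\mathcal F$ is the pointwise limit of a sequence from the subclass. This holds for every class on a countable set and for every class of continuous functions on a cube. We use it only to ensure measurability.

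**The dimensions.** Let $\Gamma=\{1,1/2,1/4,\dots\}$ and $\gamma\in\Gamma$. Points $x_1,\dots,x_k$ are *tightly $\gamma$-shattered at levels* $s_1,\dots,s_k$ if for every $\sigma\in\{-1,1\}^k$ there is $\theta_\sigma\in\mathcal F$ with

$$\gamma\le\sigma_i\,(\theta_\sigma(x_i)-s_i)\le3\gamma\qquad(i=1,\dots,k).$$

Let $d(\gamma)$ be the supremum of $k\cdot\min_iv(s_i)$ over all such configurations. Since $s_i\pm\gamma\in\Theta$, we always have $v(s_i)\ge\gamma$.

A *line* in $\mathbb Z^k$ is a set obtained by fixing all coordinates but one. A finite nonempty set $H\subset\mathbb Z^k$ is a *wide pseudo-cube* if every line which meets $H$ contains two points of $H$ at distance at least two. Let $D$ be the supremum of all $k$ such that, for some $x_1,\dots,x_k$, the set

$$\{(\lfloor\theta(x_1)\rfloor,\dots,\lfloor\theta(x_k)\rfloor):\theta\in\mathcal F\}$$

contains a wide pseudo-cube. Empty suprema are zero, so $D=0$ in the binary model. We define $r_n$ by (1).

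**The estimate.** Let $n\ge2$. Choose an integer $J$ with $1\le J\le\log_2n$, put $\varepsilon=2^{-J}$, and assume that

$$K=K_J=\max\Big\{1,\ D,\ \max_{\gamma\in\Gamma,\ \gamma\ge\varepsilon/2}\frac{d(\gamma)}\gamma\Big\}$$

is finite. Set

$$N=n+1,\quad \ell=\log N,\quad T=\lceil\log_2N\rceil,\quad q=\frac1{2T+2},\quad B=\lceil2\sqrt\ell\,\rceil+1 .$$

With absolute constants $c_4,c_5$ to be fixed in the proof, set

$$K'=c_4\ell^3K,\qquad M_0=N,\qquad M_t=\tfrac12M_{t-1}+c_5(NJ\varepsilon+\ell^9K).$$

We first describe a procedure for fixed points $x_1,\dots,x_N$ with responses $Y_1,\dots,Y_N$. We write $\vartheta_i=\vartheta(x_i)$ for $\vartheta\in\mathcal F$.

The procedure has rounds $0,\dots,T$ and keeps a set $I$ of active indices, initially $\{1,\dots,N\}$. In each round every active index is put into a set $O$ with probability $q$, independently. Only the responses with index in $O$ are read, and $O$ is removed from $I$ at the end of the round.

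*Round 0* produces a short list $L_i$ of candidates for $\lfloor\theta_i\rfloor$. For $S\subset\{1,\dots,N\}$ with $|S|\le6D$, $z\in\mathbb Z^S$ and any index $i$, Lemma 2 below provides a set $\lambda(S,z,i)$ of at most two integers. A *code* is a sequence $(S_t,z^t)_{t=0}^T$ of such pairs, and it defines the sets $\Lambda_i=\bigcup_t\lambda(S_t,z^t,i)$. Choose a code with

$$S_t\subset O,\qquad|z_i^t-\tau(Y_i)|\le B\quad(i\in S_t),\qquad\operatorname{dist}(\tau(Y_i),\Lambda_i)\le B\quad(i\in O).\tag{2}$$

Let $L_i$ consist of the integers within distance $2B$ of $\Lambda_i$. If there is no such code, let $L_i=\emptyset$. Put $g_i=0$ for all $i$.

*Round $t\ge1$* updates the vector $g=(g_i)_{i\in I}$. Let $\mathcal F'$ be the set of all $\vartheta\in\mathcal F$ with

$$\sum_{i\in I}\delta(\vartheta_i,g_i)\le M_{t-1}\qquad\text{and}\qquad\#\{i\in I:\lfloor\vartheta_i\rfloor\notin L_i\}\le K'.$$

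If $\mathcal F'$ is empty, keep $g$. Otherwise split $I$ into the bands

$$I_b=\{i\in I:2^{-b}\le v(g_i)<2^{1-b}\}\quad(0\le b<J),\qquad I_J=\{i\in I:v(g_i)<2^{1-J}\}.$$

For $\vartheta\in\mathcal F'$ define the decreasing sequence of sets

$$E_j(\vartheta)=\{i\in I:|\vartheta_i-g_i|\le2^{-j}\}\quad(1\le j\le J),\qquad E_0(\vartheta)=E_1(\vartheta)\cup\{i\in I:\lfloor\vartheta_i\rfloor\in L_i\}.$$

For $0\le j<J$ and $0\le b\le J$, associate with $\vartheta$ the vector indexed by $I_b$ whose entry is $\lfloor\vartheta_i/\varepsilon\rfloor$ if $i\in E_j(\vartheta)$, and a blank symbol $*$ otherwise. Let $\mathcal P_{j,b}$ be the set of these vectors, and let $\mathcal C_{j,b}$ be its cover from Lemma 3 below. Take the covering vector of $\vartheta$ in each band, join the bands and multiply by $\varepsilon$. This gives $u^j(\vartheta)\in\Theta^I$ with

$$|u_i^j(\vartheta)-\vartheta_i|\le2\varepsilon\qquad(i\in E_j(\vartheta)).\tag{3}$$

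We merge these approximations, beginning at the finest scale. Let $e_j=(4(J-j)+1)\varepsilon$ and $a^J(\vartheta)=g$. For $j=J-1,\dots,0$ put

$$a_i^j(\vartheta)=\begin{cases}a_i^{j+1}(\vartheta)&\text{if }|a_i^{j+1}(\vartheta)-u_i^j(\vartheta)|\le e_{j+1}+2\varepsilon,\\ u_i^j(\vartheta)&\text{otherwise.}\end{cases}\tag{4}$$

The set $\mathcal A=\{a^0(\vartheta):\vartheta\in\mathcal F'\}$ is finite. For $a,a'\in\Theta^I$ let $A_i=\{y:\pi_{a_i}(y)>\pi_{a_i'}(y)\}$ and

$$f_i^{a,a'}(y)=1_{A_i}(y)-1_{A_i}(y_0(g_i)).$$

The new value of $g$ is a minimizer $\hat g\in\mathcal A$ of

$$\Phi(w)=\max_{a,a'\in\mathcal A}\Big|\sum_{i\in I}P_{w_i}f_i^{a,a'}-\frac1q\sum_{i\in O}f_i^{a,a'}(Y_i)\Big|.$$

It remains to define $\theta_n(x)$ from $\mathcal D_n$. Insert $x$ into the sequence $X_1,\dots,X_n$ at a uniformly distributed position $\iota\in\{1,\dots,N\}$. Run the procedure, but never put $\iota$ into $O$. Let $\theta_n(x)$ be the final value of $g_\iota$. In the Poisson model the estimate of $m$ is $m_n=\theta_n^2+2\theta_n$.

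## 3 Main results

The distribution-free minimax risk is

$$R_n(\mathcal F)=\inf_{\theta_n}\ \sup_{\theta\in\mathcal F}\ \sup_{\mathbf P_X}\ \mathbf E\int\rho(\theta_n(x),\theta(x))\,\mathbf P_X(dx),$$

where the infimum includes randomized estimates. In the Poisson model the integral is one half of the criterion of Kohler and Krzyżak (2005). In the binary model it is the $L_1$ error.

**Theorem 1** *There are absolute constants $c_1,c_2,c_3>0$ such that the following holds in each of the three models, for every class $\mathcal F$ and every $n\ge2$.*

*a) If $\mathcal F$ is pointwise separable, then*

$$R_n(\mathcal F)\le c_1(\log n)^9\,r_n\tag{5}$$

*and, for every integer $J$ with $1\le J\le\log_2n$,*

$$R_n(\mathcal F)\le c_1\Big(J2^{-J}+\frac{(\log n)^9K_J}n\Big).\tag{6}$$

*b) If $r_n\ge c_3\sqrt{\log n/n}$, or if all functions in $\mathcal F$ agree at some point of $\mathcal X$, then*

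$$R_n(\mathcal F)\ge c_2\,r_n .$$

Some condition is needed in b). A class of two constant functions has exponentially small risk, whereas its $r_n$ is of order $1/n$. The characterization of uniform consistency needs no such condition.

**Corollary 1** *Let $\mathcal F$ be pointwise separable. Then $R_n(\mathcal F)\to0$ if and only if $D<\infty$ and $d(\gamma)<\infty$ for every $\gamma\in\Gamma$.*

**Proof.** If the dimensions are finite, let first $n$ and then $J$ tend to infinity in (6). Otherwise $r_n$ is bounded away from zero, and b) applies for all large $n$. □

We turn to intervals in the Poisson model. Since $Y$ is discrete, an exact level requires randomization. Let $U$ be uniform on $[0,1]$ and independent of everything else, and consider intervals $[0,t_n(x)-U]$ with a data-dependent function $t_n:\mathcal X\to[0,\infty)$. The conditional level at $x$ is $G_{\theta(x)}(t_n(x))$, where

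$$G_a(t)=\mathbf P\{Y+U\le t\}\qquad\text{for }Y\sim P_a .$$

For $\alpha\in(0,1)$ the minimax error of the level is

$$R_n^\alpha(\mathcal F)=\inf_{t_n}\ \sup_{\theta\in\mathcal F}\ \sup_{\mathbf P_X}\ \mathbf E\int\big|G_{\theta(x)}(t_n(x))-(1-\alpha)\big|\,\mathbf P_X(dx).$$

**Corollary 2** *In the Poisson model there is $c_\alpha>0$, depending only on $\alpha$, such that*

$$c_\alpha R_n(\mathcal F)\le R_n^\alpha(\mathcal F)\le R_n(\mathcal F)$$

*for all $\mathcal F$ and $n$. Hence Theorem 1 and Corollary 1 hold for $R_n^\alpha$ under the same assumptions, with $c_2$ depending on $\alpha$.*

**Proof.** Given $\theta_n$, define $t_n(x)$ by $G_{\theta_n(x)}(t_n(x))=1-\alpha$. The error of the level at $x$ is then at most $\rho(\theta_n(x),\theta(x))$.

Conversely, let $t_n$ be given. Since $G_a(1-\alpha)\le1-\alpha$, replacing $t_n$ by $\max\{t_n,1-\alpha\}$ does not increase the error. After this replacement the same equation can be solved for $\theta_n(x)$, because $G_0(t)=\min\{t,1\}$ and $G_a(t)\to0$ as $a\to\infty$. Parts (v) and (i) of Lemma 1 give the lower bound. □

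Kohler and Krzyżak (2005) bound total variation by Hellinger distance and then use the likelihood. Maximizing the likelihood over a general class can miss the optimal rate by a power of $n$.

**Corollary 3** *There are finite classes $\mathcal F_n$ of Poisson regression functions with values in $[1,2]$, and constants $c,c'>0$, such that for large $n$ we have $R_n(\mathcal F_n)\le c(\log n)^9n^{-2/3}$, while every maximum likelihood estimate over $\mathcal F_n$ has maximal risk at least $c'n^{-1/3}$.*

**Proof.** Let $k=\lceil n^{1/3}\rceil$, $\eta=\sqrt{k/(e^3n)}$ and $\mathcal X=\{0,\dots,k\}$. The class contains $m_0$, defined by $m_0(0)=1$ and $m_0(i)=2$ for $i\ge1$. Its other members are all $m$ with $m(0)=1+\eta$ and $m(i)\in\{1,2\}$ for $i\ge1$.

Here $D=0$ and $d(\gamma)\le k+1$. Moreover $d(\gamma)\le1$ for $\gamma$ below a constant, and $d(\gamma)=0$ for $\gamma$ below a constant times $\eta$. Thus $r_n=O(k/n+1/(n\eta))=O(n^{-2/3})$, and (5) gives the first claim.

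Now let $m=m_0$, and let each of the points $1,\dots,k$ have probability $1/n$. Let $W$ count those of them which are observed exactly once, with response zero. Then $\mathbf EW\ge k/e^3$, and $W$ has variance $O(k)$ by the Efron–Stein inequality. Changing $m_0$ to $1$ at these points raises the log-likelihood by $W$.

Changing $m_0(0)$ to $1+\eta$ adds a term which, given the design, has mean at least $-n\eta^2/2=-k/(2e^3)$ and variance at most $n\eta^2$. By Chebyshev's inequality, with probability tending to one every maximizer therefore has the value $1+\eta$ at $0$. Its error is then of order at least $\eta$. □

**Remark 1.** Let $k\le n$ and consider Poisson regression functions on $\{0,\dots,k\}$ with $m(0)=1$. The class of those with values in $\{1,2\}$ has $r_n\asymp k/n$. The class of those with values in $[1,2]$ has $r_n\asymp\sqrt{k/n}$. Their fat-shattering dimensions coincide at every scale. It is the upper bound on the margin which tells them apart.

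**Remark 2.** The role of $D$ is shown by two examples from multiclass learning. Let $\theta$ take values in $7\mathbb N_0$, so that $d(\gamma)=0$ for all $\gamma\in\Gamma$.

Following Daniely et al. (2015), number the finite subsets of $\mathbb N$ as $A_1,A_2,\dots$ and take the functions $7j\cdot1_{A_j}$. The fat-shattering dimension is infinite. Each nonzero value belongs to a single function, so $D=1$ and $r_n=1/n$.

In the other direction, Brukhim et al. (2022) construct pseudo-cubes of arbitrarily large dimension in which no pair of coordinates contains a product of two two-point sets. So $D$ cannot be replaced by a dimension based on ordinary cubes.

**Remark 3.** Let $\mathcal F$ consist of all $m:[0,1]^p\to[0,\infty)$ with Lipschitz constant $C$, without any bound on $m$. Then $\theta$ has Lipschitz constant $C/2$. Tightly $\gamma$-shattered points are at least $4\gamma/C$ apart, so $d(\gamma)=O(\gamma^{-p})$.

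At two points within distance $2/C$ the values of $\lfloor\theta\rfloor$ differ by at most one. In a wide pseudo-cube one could then raise these two coordinates alternately without end, which contradicts finiteness. Hence $D<\infty$, and we recover the familiar rate $r_n=O(n^{-1/(2+p)})$.

**Remark 4.** We have not tried to optimize the exponent $9$. The estimate uses knowledge of $\mathcal F$, and we make no claim about its computational cost.

## 4 Outline of the proof of Theorem 1

It suffices to treat $N$ fixed points, of which a random subset is observed. Round 0 removes the unboundedness. It finds short lists which contain the integer part of $\theta_i$ for all but about $K$ indices. Here and in the rest of this section we ignore logarithmic factors and the weight $v$.

Suppose next that we have a vector $g$ with total error at most $M$. The candidates near $g$ have entropy about $K$. A direct bound for the minimum distance estimate therefore gives an error of order $\sqrt{NK}$, whereas we need order $K$.

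The improvement comes from the upper bound on the margin. On the coordinates where a candidate is within $2^{-j}$ of $g$, only gaps of size at most about $2^{-j}$ occur. These coordinates can be described, down to the finest resolution $\varepsilon$, with entropy $K2^{-j}$. Rule (4) ensures that passing from scale $2^{-j-1}$ to scale $2^{-j}$ changes only about $2^jM$ coordinates. So each scale contributes

$$\sqrt{2^jM\cdot K2^{-j}}=\sqrt{KM}$$

to the stochastic error, and iteration brings $M$ down to order $K+N\varepsilon$.

For the lower bound we cannot compare neighbouring functions directly, as in Assouad's lemma. The exact value of a function at one point may reveal its values at all others. We bound the total information in the sample instead.

## 5 Proofs

Throughout, $c$ denotes a positive absolute constant which may change from line to line.

**Proof of Theorem 1.** In the *first step of the proof* we reduce a) to a statement about fixed points.

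The risks of any estimate at $\theta$ and at $\theta'$ differ by at most $(n+1)\int\rho(\theta,\theta')\,d\mathbf P_X$. By dominated convergence we may therefore replace $\mathcal F$ by its countable subclass, keeping the original dimensions as upper bounds. For a countable class all sets in the procedure are determined by countably many measurable conditions. All choices can be made by fixed orderings (see also the proof of Lemma 2), so the estimate is measurable.

Fix $x_1,\dots,x_N$ and $\theta\in\mathcal F$, and let $Y_i\sim P_{\theta_i}$ be independent. Let $I^*$ be the active set after round $T$, and $g$ the final vector. We shall show that

$$\mathbf E\sum_{i\in I^*}\delta(g_i,\theta_i)\le c\,(NJ\varepsilon+\ell^9K).\tag{7}$$

The indices are sampled independently of each other and of the data, and $\mathbf P\{i\in I^*\}=(1-q)^{T+1}\ge1/2$. Applying the procedure to $N$ independent copies of $(X,Y)$, we obtain

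$$\mathbf E\,\delta(\theta_n(X),\theta(X))=\frac1N\sum_{i=1}^N\mathbf E\{\delta(g_i,\theta_i)\mid i\in I^*\}\le\frac2N\,\mathbf E\sum_{i\in I^*}\delta(g_i,\theta_i).$$

By Lemma 1 (i), (7) implies (6).

To deduce (5), note that it is trivial if $r_n\ge1/4$. If $1/n\le r_n<1/4$, choose $J$ with $2r_n<\varepsilon\le4r_n$. Then (1) gives $D\le nr_n$, and $d(\gamma)\le nr_n\gamma$ for all $\gamma\ge\varepsilon/2$. Thus $K\le nr_n$, and (6) yields (5).

Finally let $r_n<1/n$, and suppose that two functions in $\mathcal F$ differ by $G>0$ at some point. Then $G<2$, since otherwise $D\ge1$. The point is tightly shattered for the $\gamma\in\Gamma$ with $G/4<\gamma\le G/2$. Hence $d(\gamma)\ge\gamma$ and $r_n\ge\min\{G/4,1/n\}$, which forces $G\le4r_n$. Any fixed member of $\mathcal F$ is then an estimate satisfying (5).

In the *second step of the proof* we show that, with probability at least $1-3/N$,

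$$\#\{i:\lfloor\theta_i\rfloor\notin L_i\}\le K'.\tag{8}$$

Let $h_i=\lfloor\theta_i\rfloor$. By Lemma 1 (iv), with probability at least $1-2/N$ we have $|\tau(Y_i)-h_i|\le B$ for all $i$. On this event a code satisfying (2) exists by Lemma 2. Every such code has $|z_i^t-h_i|\le2B$ for $i\in S_t$, and its *miss set* $\{i:\operatorname{dist}(h_i,\Lambda_i)>2B\}$ is disjoint from $O$.

The family of all codes with $|z_i^t-h_i|\le2B$ is nonrandom. It has at most

$$(1+N(4B+1))^{6D(T+1)}\le\exp(c\ell^2K)$$

members. A fixed set of more than $K'$ indices is disjoint from $O$ with probability at most $e^{-qK'}$. For large $c_4$ the union bound is at most $1/N$, which proves (8).

In the next three steps we consider a round $t\ge1$ and condition on all earlier rounds. The responses with active indices have not been read, so they remain independent with distributions $P_{\theta_i}$. We write $M=M_{t-1}$ and assume $\theta\in\mathcal F'$.

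In the *third step of the proof* we show that every cube of $\mathcal P_{j,b}$, in the sense of Lemma 3, has size at most

$$k_{j,b}=(J+3)\,K\,2^{-(j-b)_+}.\tag{9}$$

Let $i$ be a coordinate of such a cube, with integers $z_i$ and $z_i'\ge z_i+2$. Put $s_i=(z_i+z_i'+1)\varepsilon/2$. Put $\gamma_i=2^{l}\varepsilon/2$, where the integer $l\ge0$ satisfies $2^l\le z_i'-z_i-1<2^{l+1}$. Then

$$[z_i\varepsilon,(z_i+1)\varepsilon)\subset[s_i-3\gamma_i,s_i-\gamma_i],\qquad[z_i'\varepsilon,(z_i'+1)\varepsilon)\subset[s_i+\gamma_i,s_i+3\gamma_i].$$

Each of the two cells on the left determines the integer part of its elements, because $1/\varepsilon$ is an integer. Hence the coordinates with $\gamma_i>1$ carry a wide pseudo-cube, and there are at most $D\le K$ of them.

For each of the $J+2$ values $\gamma\in\Gamma$ with $\gamma\ge\varepsilon/2$, the coordinates with $\gamma_i=\gamma$ are tightly $\gamma$-shattered. If there are any, their number is at most

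$$\frac{d(\gamma)}{\min v(s_i)}\le\frac{K\gamma}{\min v(s_i)}\le K,$$

where the minimum is over these coordinates. This proves (9) for $j\le b$.

Let $j>b$. Both cells then contain points within $2^{-j}$ of $g_i$. It follows that $\gamma_i\le2^{-j}$ and $|s_i-g_i|\le2^{-j}$. Since $v$ has Lipschitz constant one, $v(s_i)\ge2^{-b}-2^{-j}\ge2^{-b-1}$. Summing $2^{b+1}K\gamma$ over $\gamma\le2^{-j}$ gives at most $4K2^{b-j}$ coordinates, and (9) follows.

At each coordinate of $\mathcal P_{j,b}$ the possible entries are among the values $\lfloor a/\varepsilon\rfloor$, where $a\in\Theta$ satisfies $\lfloor a\rfloor\in L_i$ or $|a-g_i|\le1/2$. There are at most $c\ell^2N$ such values. Lemma 3 yields

$$\log|\mathcal C_{j,b}|\le c\ell^2k_{j,b},\qquad\text{and}\qquad|\mathcal C_{j,b}|=1\ \text{ if }k_{j,b}<1.\tag{10}$$

In the *fourth step of the proof* we bound the stochastic error. For $f=(f_i)_{i\in I}$ let

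$$\nu(f)=\sum_{i\in I}\Big(\frac{1_{\{i\in O\}}}qf_i(Y_i)-P_{\theta_i}f_i\Big),\qquad\nu^*=\max_{a,a'\in\mathcal A}|\nu(f^{a,a'})|.$$

We claim that, with probability at least $1-1/N$,

$$\nu^*\le c\big(\sqrt{\ell^9KM}+\ell^7K\big).\tag{11}$$

First we verify that, for every $\vartheta\in\mathcal F'$,

$$|a_i^j(\vartheta)-\vartheta_i|\le e_j\quad(i\in E_j(\vartheta)),\qquad a_i^j(\vartheta)=a_i^{j+1}(\vartheta)\quad(i\in E_{j+1}(\vartheta),\ j<J).\tag{12}$$

The first statement holds for $j=J$ by definition. For $j<J$ it follows from (3) and (4), since $e_j=e_{j+1}+4\varepsilon$. If $i\in E_{j+1}(\vartheta)\subset E_j(\vartheta)$, the first statement and (3) give $|a_i^{j+1}(\vartheta)-u_i^j(\vartheta)|\le e_{j+1}+2\varepsilon$. This proves the second.

For $\vartheta,\vartheta'\in\mathcal F'$ write $f^j=f^{a^j(\vartheta),a^j(\vartheta')}$. We have $f^J=0$, because $a^J(\vartheta)=a^J(\vartheta')=g$. Therefore

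$$f^0=\sum_{j=0}^{J-1}\sum_{b=0}^J\psi^{j,b},\qquad\psi_i^{j,b}=(f_i^j-f_i^{j+1})\,1_{\{i\in I_b\}}.$$

Fix $j$ and $b$. On $I_b$ the vectors $a^j(\vartheta)$ and $a^{j+1}(\vartheta)$ are determined by one element of each of $\mathcal C_{j,b},\dots,\mathcal C_{J-1,b}$. No cover of a coarser scale is involved, and $k_{j,b}$ is nonincreasing in $j$.

If $k_{j,b}<1$, then by (10) these vectors do not depend on $\vartheta$. In that case $f^j$ and $f^{j+1}$ vanish on $I_b$, and $\psi^{j,b}=0$. If $k_{j,b}\ge1$, then $\psi^{j,b}$ takes at most $\exp(c\ell^3k_{j,b})$ values as $\vartheta$ and $\vartheta'$ vary.

By (12), $\psi_i^{j,b}=0$ for $i\in E_{j+1}(\vartheta)\cap E_{j+1}(\vartheta')$. By the definition of $\mathcal F'$, at most $2^{j+2}M$ active indices lie outside this intersection. Furthermore $|\psi_i^{j,b}|\le2$ and $\psi_i^{j,b}(y_0(g_i))=0$. For $i\in I_b$, parts (i) and (ii) of Lemma 1 give

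$$\mathbf P\{Y_i\ne y_0(g_i)\}\le3v(g_i)+\rho(\theta_i,g_i)\le3\cdot2^{1-b}+3\delta(\theta_i,g_i).$$

So $\nu(\psi^{j,b})$ is a sum of independent centred variables, each bounded by $4/q$, whose total variance is at most

$$\frac{12}q\big(2^{j+2}M\cdot2^{1-b}+M\big)\le c\,\ell M\,2^{(j-b)_+}.$$

We apply Bernstein's inequality with exponent $c\ell^3k_{j,b}$ and take a union bound. Since $k_{j,b}\ge1$, the constant can be chosen so that the failure probability is at most $N^{-3}$. By (9) the exponent is at most $c\ell^4K2^{-(j-b)_+}$. The powers of two cancel, and we obtain

$$\max_{\vartheta,\vartheta'\in\mathcal F'}|\nu(\psi^{j,b})|\le c\big(\sqrt{\ell^5KM}+\ell^5K\big).$$

There are $J(J+1)\le\min\{c\ell^2,N^2\}$ pairs $(j,b)$. Summing over them proves (11).

In the *fifth step of the proof* we derive (7), using the argument of Yatracos (1985). Let $a^*=a^0(\theta)$ and $\eta=\sum_{i\in I}\rho(a_i^*,\theta_i)$. At most $K'$ active indices lie outside $E_0(\theta)$, so (12) gives $\eta\le3Ne_0+K'$.

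Each $f_i^{a,a'}$ is an indicator minus a constant, whence $\Phi(a^*)\le\eta+\nu^*$. With $f=f^{\hat g,a^*}$ we get

$$\sum_{i\in I}\rho(\hat g_i,a_i^*)=\sum_{i\in I}(P_{\hat g_i}f_i-P_{a_i^*}f_i)\le\Phi(\hat g)+\Phi(a^*)\le2\eta+2\nu^*.$$

On the event (11), Lemma 1 (i) and the inequality between geometric and arithmetic means give

$$\sum_{i\in I}\delta(\hat g_i,\theta_i)\le c\,(3\eta+2\nu^*)\le\tfrac12M+c_5(NJ\varepsilon+\ell^9K)=M_t,$$

provided $c_5$ is large enough. This bound and (8) persist when $O$ is removed from $I$. Hence $\theta\in\mathcal F'$ in the next round too.

In round 1 we have $\theta\in\mathcal F'$ on the event (8), because $M_0=N$. By induction, the final error is at most

$$M_T\le1+2c_5(NJ\varepsilon+\ell^9K)$$

outside an event of probability at most $(T+3)/N$. The error never exceeds $N$. This proves (7), and with it part a).

In the *sixth step of the proof* we set up the lower bound. We may assume $r_n>0$. By (1), one of the following configurations exists.

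- (A) Points $x_1,\dots,x_k$ which are tightly $\gamma$-shattered at levels with $v(s_i)\ge v_0$, where $\min\{\gamma,kv_0/(n\gamma)\}\ge r_n/2$.
- (B) A wide pseudo-cube $H$ on points $x_1,\dots,x_k$, where $\min\{1,k/n\}\ge r_n/2$.

The points are necessarily distinct, and $k\ge nr_n^2/4$ in both cases. For each sign vector, or each element of $H$, fix one function in $\mathcal F$ which realizes it. We use the uniform prior on these functions. The design puts mass $w/k$ on each $x_i$ and mass $1-w$ on a further point $x_0$.

If all functions in $\mathcal F$ agree at some point, take it as $x_0$ and put $\kappa=0$. The responses at $x_0$ then have a fixed distribution, which we call the reference distribution at $x_0$.

Otherwise $r_n\ge c_3\sqrt{\log n/n}$. In this case we take one point of the configuration as $x_0$ and keep only the functions with one fixed sign, or one fixed occurring integer part, at $x_0$. The other points form a configuration of the same type. We denote their number again by $k$, and the inequalities in (A) and (B) now hold with $r_n/4$.

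The remaining values of $\theta(x_0)$ lie in an interval of length two. Each is within $1/n$ of one of at most $2n+3$ points $s\in\Theta\cap n^{-1}\mathbb Z$ with $v(s)\ge1/n$. As reference distribution for the responses at $x_0$ we take the uniform mixture over these $s$ of the product measures of $P_s$. By Lemma 1 (iii), the Kullback–Leibler divergence of the true distribution from it is at most

$$\kappa=19+\log(2n+3).$$

If $c_3$ is large enough, then $\kappa\le k/20$ in either case.

We shall use two facts. The first is the variational inequality

$$\mathbf E_PW\ge-\log\mathbf E_Qe^{-W}-\mathrm{KL}(P\|Q)\tag{13}$$

for bounded $W$. For the second, let $W$ be a sum of $k'$ indicators, each of which has conditional probability at least $1/3$ given the others. Successive conditioning gives

$$\mathbf Ee^{-W}\le\Big(1-\frac{1-e^{-1}}3\Big)^{k'}\le e^{-k'/5}.\tag{14}$$

In the *seventh and last step of the proof* we treat the two configurations. Let $\theta_n$ be any estimate and put $t_i=\theta_n(x_i)$. We condition on its auxiliary randomization and on $X_1,\dots,X_n$.

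In case (A) let $w=\min\{1,kv_0/(3420\,n\gamma^2)\}$, and let $W$ count the indices with $\sigma_i(t_i-s_i)\le0$. At these indices the error is at least $\gamma$.

Let $P$ be the joint distribution of $\sigma$ and the responses. Under $Q$ let $\sigma$ be uniform and independent of the responses. The responses at $x_i$ are independent with distribution $P_{s_i}$, and those at $x_0$ independently follow the reference distribution. By Lemma 1 (iii), each observation outside $x_0$ adds at most $171\gamma^2/v_0$ to $\mathrm{KL}(P\|Q)$. Under $Q$, (14) applies given the responses. Averaging (13) over the design, we find

$$\mathbf EW\ge\frac k5-\frac{171\,nw\gamma^2}{v_0}-\kappa\ge\frac k{10}.$$

The Bayes risk for the loss $\delta$ is therefore at least $\gamma w/10\ge c\,r_n$.

Case (B) occurs only in the Poisson and Gaussian models. Let $w=\min\{1,k/(400n)\}$, and let $h$ be the random element of $H$. Let $V$ be the set of indices $i\ge1$ for which $x_i$ occurs in the sample. We condition also on $(h_i)_{i\in V}$. Then $h$ is uniform on a slice of $H$, and lines in directions outside $V$ stay within the slice.

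Let $W$ count the indices $i\notin V$ with

$$h_i\notin\{\lfloor t_i-\tfrac12\rfloor,\ \lfloor t_i-\tfrac12\rfloor+1\}.$$

At these indices the error is at least $1/2$. Define $Q$ as before, with $h$ uniform on the slice and $s_i=h_i+1$ for $i\in V$. Since $v(s_i)=1$, each observation outside $x_0$ adds at most $19$ to the divergence.

On a line which meets $H$, two consecutive integers account for at most two points of $H$ and miss at least one. So (14) applies under $Q$ with $k'=k-|V|$. Since $\mathbf E|V|\le nw$, (13) gives

$$\mathbf EW\ge\frac{k-nw}5-19nw-\kappa\ge\frac k{10}.$$

The Bayes risk for the loss $\delta$ is at least $w/20\ge c\,r_n$. In both cases Lemma 1 (i) yields b). □

**Lemma 1** *In each of the three models the following holds for all $a,b\in\Theta$.*

*(i) $c\,\delta(a,b)\le\rho(a,b)\le3\,\delta(a,b)$.*

*(ii) $P_a\{Y\ne y_0(a)\}\le3v(a)$.*

*(iii) $\mathrm{KL}(P_a\|P_b)\le19(a-b)^2/v(b)$ if $|a-b|\le3$ and $v(b)>0$.*

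*(iv) $P_a\{|\tau(Y)-a|>t\}\le2e^{-t^2/2}$ for $t>0$.*

*(v) In the Poisson model, $G_b(t)=1-\alpha$ implies $|G_a(t)-(1-\alpha)|\ge c_\alpha'\,\delta(a,b)$, where $c_\alpha'>0$ depends only on $\alpha\in(0,1)$.*

**Proof.** In the binary model $\rho(a,b)=|a-b|$, the divergence is at most $(a-b)^2/(b(1-b))$, and $|Y-a|\le1$. In the Gaussian model $\rho(a,b)=P_0\{|Y|\le|a-b|/2\}$ and the divergence is $(a-b)^2/2$. Together with the Gaussian tail bound, this gives (i)–(iv) in these models.

In the Poisson model let $m$ and $m'$ be the means of $P_a$ and $P_b$. Coupling and the Hellinger bound give $\rho(a,b)\le\min\{|m-m'|,|\sqrt m-\sqrt{m'}|\}$. The first term is at most $2\sqrt2\,|a-b|$ if both means are at most one, and the second is at most $2\sqrt2\,|a-b|$ otherwise. This is the upper bound in (i). Taking $b=0$ gives (ii).

Part (iii) follows from

$$\mathrm{KL}(P_a\|P_b)\le\frac{(m-m')^2}{m'}=(a-b)^2\frac{(a+b+2)^2}{b(b+2)}\le\frac{25}4(a-b)^2\,\frac{b+2}b .$$

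For (iv) use $|\tau(Y)-a|\le|\sqrt Y-\sqrt m|$, Chernoff's bound, and $y\log(y/m)-y+m\ge(\sqrt y-\sqrt m)^2$.

For (v) write $t=j+s$ with $j\in\mathbb N_0$ and $0\le s<1$. With $\pi_a(-1)=0$,

$$-\frac\partial{\partial a}G_a(t)=2\sqrt{1+m}\,\big((1-s)\pi_a(j-1)+s\,\pi_a(j)\big).\tag{15}$$

This expression is nonnegative and jointly continuous in $(a,t)$. Let $\beta=\min\{\alpha,1-\alpha\}/2$. We show that (15) is bounded away from zero on the set where $\beta\le G_a(t)\le1-\beta$.

Along a sequence in this set with $m\to\infty$, the central limit theorem gives $t=m+O(\sqrt m)$. Stirling's formula then bounds (15) away from zero. The part of the set where $m$ is at most a given number is compact. On it $t>0$, and $t<1$ if $m=0$, so (15) is positive there.

Integrating from $b$ towards $a$, we obtain $|G_a(t)-G_b(t)|\ge\min\{\beta,c_\alpha''|a-b|\}$ with some $c_\alpha''>0$. This proves (v). The lower bound in (i) follows by taking $\alpha=1/2$. □

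The polynomial argument in the next lemma is due to Hanneke et al. (2026) and Pabbaraju (2026). The passage to lists follows Brukhim et al. (2022) and Charikar and Pabbaraju (2023). We give the full proof in the form needed here.

**Lemma 2** *Let $D<\infty$ and $\mathcal H=\{(\lfloor\vartheta_i\rfloor)_{i\le N}:\vartheta\in\mathcal F\}$. There are sets $\lambda(S,z,i)$ of at most two integers, defined for $S\subset\{1,\dots,N\}$ with $|S|\le6D$, $z\in\mathbb Z^S$ and $i\le N$, with the following property. For every $h\in\mathcal H$ and $O\subset\{1,\dots,N\}$ there are $S_0,\dots,S_T\subset O$, each of size at most $6D$, such that*

$$h_i\in\bigcup_{t=0}^T\lambda(S_t,h|_{S_t},i)\qquad(i\in O).$$

**Proof.** Let $R\subset\{1,\dots,N\}$, and let $H$ be a finite nonempty subset of the projection $\mathcal H|_R$. Call a monomial *admissible* if at most $D$ of its exponents exceed one. We show by induction on $|R|$ that the admissible monomials span the real functions on $H$.

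This is clear if $|R|\le D$. If $|R|>D$, no subset of $H$ is a wide pseudo-cube. So each nonempty subset meets some line in exactly one or two points. Remove the points of $H$ one at a time, always from such a line.

When $h$ is removed from a line in direction $i$, multiply the indicator of this line by an affine function of the $i$th coordinate. Choose that function so that the product is one at $h$ and zero at all other remaining points. These products form a triangular system and therefore a basis. The indicator of the line is a function on $H|_{R\setminus\{i\}}$, so by induction each product is a linear combination of admissible monomials.

Now choose a basis consisting of $|H|$ admissible monomials. For a line $e$ let $n_e=|e\cap H|$. The basis elements whose $i$th exponent is at most one are affine on each line in direction $i$. Hence there are at most $\sum_e\min\{n_e,2\}$ of them, the sum being over these lines. So at least $\sum_e(n_e-2)_+$ basis elements have $i$th exponent greater than one. Summing over all directions gives

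$$\sum_{e:\,n_e\ge3}n_e\le3\sum_e(n_e-2)_+\le3D\,|H|.$$

Consequently some $h\in H$ lies on at most $3D$ lines with $n_e\ge3$. Assign $h$ to all other lines through it, remove it, and repeat with the remaining set. Then each line receives at most two points, and each point is assigned to all but at most $3D$ of its lines.

Such an assignment exists for the whole of $\mathcal H|_R$ too. Construct it on $\mathcal H|_R\cap[-s,s]^R$ for $s=1,2,\dots$, and view it as a choice of a subset of $R$ for each point of $\mathbb Z^R$. These choices form a compact product space, and both properties pass to limit points. We take the lexicographically first limit point, which is a Borel function of $\mathcal H|_R$.

Define $\lambda(S,z,i)=\{z_i\}$ for $i\in S$. For $i\notin S$ put $R=S\cup\{i\}$, and let $\lambda(S,z,i)$ consist of the $i$th coordinates of the points assigned to the line determined by $z$.

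Fix $h\in\mathcal H$, and let $O'\subset O$ be the set of indices not yet covered. If $|O'|\le6D$, the choice $S=O'$ covers all of them. Otherwise choose a uniformly random $R\subset O'$ of size $6D+1$ and a uniformly random $i\in R$, and put $S=R\setminus\{i\}$. The probability that $h_i\notin\lambda(S,h|_S,i)$ is at most $3D/(6D+1)<1/2$. So some $S$ leaves at most half of $O'$ uncovered. After $T+1$ such choices no index is left. □

For the last lemma let $\mathcal P$ be a nonempty set of vectors with at most $N$ coordinates. The $i$th entry is either $*$ or belongs to a given nonempty set $Z_i$ of at most $L$ integers. A *cube* of $\mathcal P$ is a set $S$ of coordinates, together with integers $z_i$ and $z_i'\ge z_i+2$ for $i\in S$, such that every element of $\prod_{i\in S}\{z_i,z_i'\}$ is the restriction of a member of $\mathcal P$. Its size is $|S|$. The proof combines the counting argument of Alon et al. (1997) with the halving argument for partial concepts of Alon et al. (2021).

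**Lemma 3** *Let $k$ be the largest size of a cube of $\mathcal P$. There is a set $\mathcal C\subset\prod_iZ_i$ with*

$$\log|\mathcal C|\le k\,\log_2(1+NL^2)\,\log(1+NL)$$

*such that for every $h\in\mathcal P$ some $u\in\mathcal C$ satisfies $|u_i-h_i|\le1$ whenever $h_i\ne*$.*

**Proof.** For $\mathcal Q\subset\mathcal P$ let $\omega(\mathcal Q)$ be the number of its cubes, including the empty cube when $\mathcal Q\ne\emptyset$. Then $\omega(\mathcal P)\le(1+NL^2)^k$.

Fix a coordinate $i$ and let $\mathcal Q_z=\{h\in\mathcal Q:h_i=z\}$. For $|z-z'|\ge2$ we have

$$\omega(\mathcal Q)\ge\omega(\mathcal Q_z)+\omega(\mathcal Q_{z'}).\tag{16}$$

Indeed, a cube of either subclass is a cube of $\mathcal Q$ which does not involve $i$. A cube of both gives a further cube of $\mathcal Q$ when $i$ is added.

Given $h\in\mathcal P$, start with $\mathcal Q=\mathcal P$ and go through the coordinates in order. At coordinate $i$ let $z$ be the smallest maximizer of $\omega(\mathcal Q_z)$ in $Z_i$. If $h_i=*$ or $|h_i-z|\le1$, put $u_i=z$ and keep $\mathcal Q$. Otherwise put $u_i=h_i$, record the pair $(i,h_i)$, and replace $\mathcal Q$ by $\mathcal Q_{h_i}$.

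By (16) each replacement at least halves $\omega(\mathcal Q)$, and $h$ always remains in $\mathcal Q$. So at most $k\log_2(1+NL^2)$ pairs are recorded. They determine $u$, and each has at most $NL$ possible values. Let $\mathcal C$ be the set of all vectors $u$ obtained in this way. □
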